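\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\Z}{\mathcal Z}
\newcommand{\UB}{\mathcal U}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{The Price of Deterministic Guarantees\\ in Online POMDP Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling lets a planner for a Partially Observable Markov Decision Process (POMDP) look $T$ steps ahead without enumerating the $|\Z|^T$ observation sequences, but its answer is correct only with high probability. Planners whose bounds hold on every run fall back on enumeration in the worst case. We ask whether certainty can be had at the cost of sampling. For a single decision, we show that this is a central question of complexity theory. Any method that narrows the trivial value interval by one percent for two-action tabular POMDPs, while saving $T^\eta$ levels of observation branching, would prove that NEXP has no polynomial-size formulas. Moreover, derandomizing sparse sampling in quasi-polynomial time is equivalent to derandomizing Boolean formulas, and derandomizing all polynomial-time planners is equivalent to $\mathrm{prP}=\mathrm{prBPP}$. For an agent that acts over time, in contrast, we obtain an unconditional derandomization. We give a deterministic online planner for all discounted POMDPs with the per-step cost of sparse sampling, up to polynomial overhead. Its expected number of steps that are not near-optimal is linear in the number of states and logarithmic in the lifetime.
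\end{abstract}

\section{Introduction}
An autonomous agent usually acts on the basis of noisy and partial measurements. POMDPs are the standard model for this task, and solving them exactly is intractable. Online planners therefore search a tree of possible futures from the current belief, execute one action, and search again.

The tree branches on both actions and observations, and observations are often far more numerous. Sampling removes this second source of growth. Sparse sampling \cite{KMN,MS} estimates the optimal value of a POMDP $M$ with horizon $T$ to within $\epsilon$ in time
\begin{equation}\label{eq:ss}
(|\A|T/\epsilon)^{O(T)}\poly(|M|),
\end{equation}
whereas exhaustive search takes $(|\A||\Z|)^T\poly(|M|)$. An unlucky run, however, may return a wrong answer without warning.

Barenboim and Indelman \cite{BI} proposed to eliminate this risk. They attach to a sampling planner upper and lower bounds that hold on every run, obtained by assigning extreme values to all trajectories that were not visited. These bounds become tight only when most of the probability mass has been visited, and the authors identify tighter general-purpose bounds as the way to scale further. This raises a basic question: can any method, given full access to the model, provide deterministic guarantees at a cost like \eqref{eq:ss}?

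We address this question in three steps. First, we construct a two-action POMDP with few decisions whose value is, up to a small constant, the acceptance probability of a given Boolean formula (Theorem~\ref{thm:audit}). It follows that even a slight improvement on enumeration, by certificates of any kind, implies long-sought circuit lower bounds (Theorem~\ref{thm:barrier}). Second, we prove two equivalences between deterministic planning and standard derandomization problems (Theorems~\ref{thm:nc} and~\ref{thm:bpp}). Last, we show that an \emph{online} agent can avoid the obstacle. Acting on the upper bound of \cite{BI} either is near-optimal or produces surprising observations, and surprising observations can replace random bits. This yields a deterministic planner with the cost of sampling and a guarantee that needs no assumption on the POMDP (Theorem~\ref{thm:online}).

\section{Related Work}
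Deterministic bounds are the basis of HSVI \cite{HSVI} and SARSOP \cite{SARSOP}. The known general analyses of such solvers depend on the size of the belief tree or on a covering number of the reachable beliefs \cite{HLR}, and both can be exponential. Quasi-polynomial algorithms exist under observability \cite{GMR} or decodability \cite{DJS} assumptions. The bounds of \cite{BI}, recently extended to robust MDPs \cite{MI}, need no such assumption but rely on covering trajectories.

Sampling planners such as POMCP \cite{SV} and DESPOT \cite{DESPOT} scale much further. Their guarantees, like those for particle beliefs \cite{Lim} and shared successor samples \cite{LI}, are asymptotic or involve a probability or an expectation over the planner's coins. The classical hardness results for POMDPs \cite{PT,LGM} do not explain the difference between the two families, because they affect randomized and deterministic planners alike.

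Derandomization is known to imply circuit lower bounds \cite{KI,Wil,MW}. This was turned into a barrier for deterministic approximation of longest common subsequences in \cite{AB,AR,CGLRR}. The last two of these works encode interactive proofs by alternating maxima and averages, and are technically the closest to our Theorem~\ref{thm:barrier}. We use Shen's form \cite{Shen} of Shamir's protocol \cite{Shamir}, applied layer by layer as in \cite{GKR}, with the streaming verifier of Cormode, Thaler and Yi \cite{CTY}. These tools are not new. Our contribution is their realization as a tabular POMDP that sampling solves quickly, and the resulting barrier and equivalences.

Our online planner combines the explore-or-exploit argument of R-max \cite{BT} with Adleman's observation that one seed can serve all inputs \cite{Adl}. Taking a seed from the input is due to Goldreich and Wigderson \cite{GW}, and accumulating entropy during play appears in repeated games \cite{GV}. In our setting the observations may have little or no entropy, and how much they have depends on the agent's actions.

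\section{Preliminaries}
A \emph{tabular} POMDP $M$ consists of finite sets $\X,\A,\Z$ with $|\A|\ge2$, a prior $b_0$, models $\PP(x'\mid x,a)$ and $\PP(z\mid x)$, rewards $r(x,a)\in[-1,1]$, and a horizon $T\ge1$. All entries are rational and listed explicitly. We write $|M|$ for the length of this description, with $T$ in unary. A policy $\pi$ maps histories $H_t=(a_{0:t-1},z_{1:t})$ to actions, and
\[
V^*(M)=\max_\pi\EE^\pi\sum_{t=0}^T r(x_t,a_t).
\]
The sum is called the return. For a belief $b$, we write $r(b,a)$ for the mean reward, $\PP(z\mid b,a)$ for the law of the next observation, and $b^{az}$ for the posterior. The input may list \emph{decision times} $0=t_1<\dots<t_D\le T$, outside of which a default action is forced. Otherwise $D=T+1$.

A \emph{certifier} is a deterministic algorithm that, given $M$ and any string $w$, outputs numbers $L\le V^*(M)\le U$. Its \emph{cost at width $\epsilon$} on $M$ is the least value of $|w|$ plus running time, over all $w$ for which $U-L\le\epsilon$. The string may hold random bits, a search tree, belief points or a formal proof. Thus the algorithms of \cite{BI,HSVI,SARSOP} are certifiers, and we charge each only for its luckiest run.

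Circuits and formulas have fan-in two, and circuit families are non-uniform. Let $\mu(F)$ be the fraction of inputs accepted by $F$. A nondeterministic algorithm solves \emph{Gap-UNSAT} if it has an accepting run when $\mu(F)=0$ and none when $\mu(F)\ge1/4$. Let $\mathrm{NQP}=\mathrm{NTIME}(2^{\polylog n})\subseteq\mathrm{NEXP}$.

\begin{fact}[Murray and Williams \cite{MW}]\label{fact:mw}
Suppose that for some $\beta\in(0,1)$, Gap-UNSAT for $n$-input circuits of size $2^{n^\beta}$ is solvable in nondeterministic time $O(2^{n-n^\beta})$. Then for every $j$, some language in NQP has no circuits of size $2^{\log^j n}$.
\end{fact}

We also need a version of sparse sampling \cite{KMN} that reuses its random bits. Divide time into $D$ stages, one for each decision. Taking action $a$ at history $h$ produces a stage reward $\rho$ and a next history $h'$. The optimal values satisfy $Q(h,a)=\EE[\rho+V(h')]$ and $V(h)=\max_aQ(h,a)$, with $V=0$ after the last stage. Let $G(h,a,u)$ simulate $(\rho,h')$ from a bit string $u$. For each stage $j$, draw $C$ independent uniform strings $u_{j,i}$, to be shared by all nodes of that stage, and put
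\[
\hat Q(h,a)=\frac1C\sum_{i=1}^C\bigl[\rho_i+\hat V(h_i')\bigr],\qquad
(\rho_i,h_i')=G(h,a,u_{j,i}),
\]
where $\hat V(h)=\max_a\hat Q(h,a)$, and $\hat V=0$ after the last stage.

\begin{lemma}\label{lem:ss}
Suppose $|\rho+V(h')|\le W$, and that $G$ returns only possible outcomes, with total variation error at most $\lambda/(2W)$. For some $C=\poly(D,W/\lambda,\log|\A|)$, with probability at least $0.9$ we have $|\hat Q-Q|\le2D\lambda$ for all actions at the root.
\end{lemma}
\begin{proof}See Appendix~\ref{app:ss}.\end{proof}

A draw among $m$ outcomes can be simulated from $B$ bits by inverting the distribution function, with total variation error at most $m2^{-B}$. Drawing $z\sim\PP(\cdot\mid b,a)$ in this way, with $\rho=r(b,a)$, gives \eqref{eq:ss}.

\section{Audit POMDP}
We encode a formula $F$ as a planning problem. The agent first observes a random input $y$, in $k$ blocks. It must then convince the environment that $F(y)=1$. The state space is too small to store $y$, so the hidden state keeps only a secret fingerprint of it. This suffices to audit the agent's claim in a short dialogue.

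\begin{theorem}\label{thm:audit}
Given a formula $F$ of depth at most $d$ on $n$ variables, where $d\ge2$, and given $1\le k\le n$, one can construct a POMDP $M_{F,k}$ with two actions and returns in $\{0,1\}$ such that
\[
\mu(F)\le V^*(M_{F,k})\le\mu(F)+0.004 .
\]
For some $P=O(d^2\log d)$, its parameters are
\[
|\Z|=2^{\lceil n/k\rceil},\qquad T=k+P,\qquad D\le P+1,\qquad |\X|\le k^22^{O(P)},
\]
and actions have no effect outside the decision times. Both $|M_{F,k}|$ and the construction time are at most $|\Z|\poly(n)2^{O(P)}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:audit}.\end{proof}

Every full trajectory of $M_{F,k}$ has probability at most $|\Z|^{-k}$. After visiting $m$ trajectories, the bounds of \cite{BI}, initialized with $[0,1]$, are therefore still at least $1-m|\Z|^{-k}$ apart. The next section considers all other ways of forming bounds.

\section{Deterministic Guarantees for a Single Decision}
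\subsection{Improving on Enumeration}
Consider two-action POMDPs with returns in $\{0,1\}$. The interval $[0,1]$ is free, and the exact value costs $(2|\Z|)^T\poly(|M|)$. The following theorem concerns a certifier that achieves barely more than the former at barely less than the cost of the latter. It may even spend a factor $|\X|^T$ on enumerating state sequences.

\begin{theorem}\label{thm:barrier}
Fix $\eta\in(0,1]$ and an integer $c\ge1$. Suppose that on every two-action tabular POMDP with returns in $\{0,1\}$, some fixed certifier has cost at most
\begin{equation}\label{eq:budget}
|\Z|^{T-T^\eta}\cdot|M|^c\cdot2^{(T+\log|\X|)^c}
\end{equation}
at width $0.99$. Then for every $j$, some language in NQP has no circuits of depth $O(\log^jn)$. In particular, NEXP does not have polynomial-size formulas.
\end{theorem}
\begin{proof}See Appendix~\ref{app:barrier}.\end{proof}

The conclusion is a long-standing open problem (see \cite{CGLRR}). If a small probability of error is allowed, sparse sampling meets \eqref{eq:budget} with $\eta=1$. The difficulty is therefore caused entirely by the demand for certainty.

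\subsection{Equivalence with Derandomization}
The connection holds in both directions. Put $\Lambda=D+\log(|M|/\epsilon)$. By branching only at decision times, sampling solves every POMDP in time $2^{O(\Lambda^2)}$, however many observations arrive between decisions.

\begin{theorem}\label{thm:nc}
The following are equivalent.
\begin{enumerate}
\item[(a)] A deterministic algorithm approximates $\mu(F)$ within $1/10$, for all formulas of size $s$, in time $2^{\polylog s}$.
\item[(b)] A deterministic algorithm computes an interval of width at most $\epsilon$ containing $V^*(M)$, for all tabular POMDPs and $\epsilon\in(0,1)$, in time $2^{\poly(\Lambda)}$.
\item[(c)] Statement (b) holds for two actions, two observations, returns in $\{0,1\}$ and $\epsilon=0.99$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:nc}.\end{proof}

Practical planners also exploit instances on which little search over actions is needed. Call a class of tabular POMDPs \emph{sampling-tractable} if, on this class, a randomized algorithm estimates $V^*$ within $\epsilon$ with probability $0.9$ in time $\poly(|M|/\epsilon)$. Call it \emph{deterministically tractable} if a deterministic algorithm does so. A POMDP is \emph{myopic} if it is optimal to always take the first action maximizing $r(b,a)$.

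\begin{theorem}\label{thm:bpp}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\mathrm{prP}=\mathrm{prBPP}$. That is, a deterministic polynomial-time algorithm approximates the acceptance probability of every circuit within $1/10$.
\item[(b)] Every sampling-tractable class is deterministically tractable.
\item[(c)] Myopic POMDPs with two actions and two observations are deterministically tractable.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:bpp}.\end{proof}

Thus even perfect pruning of actions leaves a problem that is complete for randomized polynomial time.

\section{Algorithms}
The preceding results concern a planner that must answer before it has observed anything. We now consider an agent that keeps acting. Let rewards lie in $[0,1]$, let $\gamma\in(0,1)$ be a discount factor, and use the normalized values
\[
V^\pi(H_t)=(1-\gamma)\,\EE^\pi\Bigl[\sum_{i\ge0}\gamma^ir(x_{t+i},a_{t+i})\Bigm|H_t\Bigr]\in[0,1].
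\]
The corresponding optimal values are $V^*(b)$ and $Q^*(b,a)$, and $b_t$ is the belief at $H_t$. Fix an accuracy $\epsilon\in(0,1)$ and a lifetime $N\ge1$. In this section $T$ denotes the effective horizon:
\[
\alpha=(1-\gamma)\epsilon,\qquad T=\Bigl\lceil\frac{\ln(8/\alpha)}{1-\gamma}\Bigr\rceil,\qquad\text{so that }\gamma^T\le\alpha/8 .
\]

\subsection{Self-Seeding Sparse Sampling}
Algorithm~\ref{alg:seed} has two phases. Observations and actions are ordered, and ties are broken by that order.

In the first phase, the agent tracks the conditional probability $p$ of the observations received since $p$ was last reset. When $p\le1/2$, it records a \emph{surprise} and resets $p$ to $1$. It acts on an upper bound of the type introduced in \cite{BI}, retaining exactly the branches that contain no surprise. Set $\UB_i(b,p)=1$ if $i=0$ or $p\le1/2$. Otherwise set $\UB_i(b,p)=\max_a\UB_i(b,p,a)$, where
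\begin{equation}\label{eq:upper}
\UB_i(b,p,a)=(1-\gamma)r(b,a)+\gamma\sum_z\PP(z\mid b,a)\,
\UB_{i-1}\bigl(b^{az},\,p\,\PP(z\mid b,a)\bigr).
\end{equation}
After $K$ surprises, the agent reads a $K$-bit seed from the arithmetic code of its history.

In the second phase, it runs sparse sampling with this seed. Apply Lemma~\ref{lem:ss} with $T$ stages, stage-$j$ reward $(1-\gamma)\gamma^{j-1}r(b,a)$, $W=1$ and $\lambda=\alpha/(16T)$. Including the truncation error, one run estimates all of $Q^*(b,\cdot)$ within $\alpha/4$ with probability $0.9$. It uses
\[
\ell=\poly(1/\alpha,\log|\A|)\cdot\log(2|\Z|)
\]
bits. Let $J$ be the least odd integer with $J\ge4\ln\bigl(2N(17/\alpha)^{|\X|}\bigr)$, and put $K=J\ell$. Given a belief $b$, let $[b]$ be the belief obtained by rounding its partial sums down to multiples of $1/g$, where $g=|\X|\lceil4/\alpha\rceil$. A seed $w\in\{0,1\}^K$ supplies $J$ runs at $[b]$. Let $a_w(b)$ be the action with the largest median estimate.

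\begin{algorithm}[H]
\caption{Self-seeding sparse sampling}\label{alg:seed}
\begin{algorithmic}[1]
\STATE $b\gets b_0$, $p\gets1$, $s\gets0$, $\sigma\gets0$, $\omega\gets1$
\WHILE{$s<K$}
\STATE Execute $a\gets\arg\max_{a'}\UB_T(b,p,a')$ and observe $z$
\STATE $\sigma\gets\sigma+\omega\sum_{z'<z}\PP(z'\mid b,a)$
\STATE $\omega\gets\omega\,\PP(z\mid b,a)$, \ $p\gets p\,\PP(z\mid b,a)$, \ $b\gets b^{az}$
\IF{$p\le1/2$}
\STATE $s\gets s+1$, \ $p\gets1$
\ENDIF
\ENDWHILE
\STATE $w\gets\lfloor2^K\sigma\rfloor$, written with $K$ bits
\LOOP
\STATE Execute $a\gets a_w(b)$, observe $z$, and set $b\gets b^{az}$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Optimality Guarantees}
The first phase need not end. The following guarantee holds whether or not it does. We write $x_+=\max(x,0)$.

\begin{theorem}\label{thm:online}
For every discounted tabular POMDP, Algorithm~\ref{alg:seed} is a deterministic policy $\pi$ satisfying
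\begin{equation}\label{eq:online}
\sum_{t=0}^{N-1}\EE^\pi\bigl(V^*(b_t)-V^\pi(H_t)-\epsilon\bigr)_+\le\frac K{1-\gamma},
\end{equation}
where $K=(|\X|+\log N)\cdot\log(2|\Z|)\cdot\poly(1/\alpha,\log|\A|)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:online}.\end{proof}

The expectation is over the environment alone, as in the definition of a policy's value.

\begin{corollary}\label{cor:steps}
The expected number of times $t<N$ with $V^\pi(H_t)<V^*(b_t)-2\epsilon$ is at most $K/\alpha$. If $V^*$ varies by at most $\Delta$ over the reachable beliefs, then the expected undiscounted $N$-step return of $\pi$ is within $(\epsilon+\Delta)N+(K+2)/(1-\gamma)$ of the best possible.
\end{corollary}

The right side of \eqref{eq:online} cannot be replaced by zero without meeting the earlier barrier.

\begin{corollary}\label{cor:first}
Fix a rational $\gamma\in(0,1)$. Suppose a deterministic algorithm finds an action with $Q^*(b_0,a)\ge V^*(b_0)-\epsilon$, for every two-action POMDP, in time $2^{\polylog(1/\epsilon)}\poly(|M|)$. Then the conclusion of Theorem~\ref{thm:barrier} holds.
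\end{corollary}
\begin{proof}Both corollaries are proved in Appendix~\ref{app:cor}.\end{proof}

\subsection{Time complexity}
At most one observation has $p\,\PP(z\mid b,a)>1/2$, so the recursion \eqref{eq:upper} has $O(|\A|^T)$ nodes. A step of the second phase has $O(J(|\A|C)^T)$ nodes. Every step therefore takes
\[
(|\A|/\alpha)^{O(T)}\poly(|M|,\log N)
\]
arithmetic operations. The degree of the polynomial is an absolute constant. As usual with exact filtering, the bit length of the numbers grows linearly with elapsed time.

\section{Discussion and future work}
Theorem~\ref{thm:barrier} is a barrier to proofs, and does not say that fast certifiers are impossible. Under a standard hardness assumption $\mathrm{prP}=\mathrm{prBPP}$ \cite{IW}, and then they exist. The theorem shows that a general-purpose bound with an unconditional analysis would be a major advance in complexity theory. Work on tighter bounds is thus best directed at structured models that exclude the audit POMDP.

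Theorem~\ref{thm:online} guarantees the quality of a policy over time, and does not certify an individual action. It requires an exact model and exact beliefs. We have neither optimized its polynomial factors nor evaluated it experimentally. The factor $|\X|$ in $K$ arises because later beliefs may depend on the seed, and we do not know whether it can be reduced to $\polylog|\X|$.

\section{Conclusions}
We studied whether deterministic guarantees in POMDP planning can be as cheap as probabilistic ones. For a single decision, this is equivalent to derandomizing formulas or circuits, depending on the planners to be matched, and even a small saving over enumeration implies new circuit lower bounds. Over a sequence of decisions, optimistic deterministic bounds allow sparse sampling to be derandomized unconditionally, at the price of a polynomial expected number of suboptimal steps.

\appendix
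\section{Mathematical Analysis}

\subsection{Lemma~\ref{lem:ss}}\label{app:ss}
\begin{proof}
At most $(|\A|C)^j$ pairs $(h,a)$ are visited at stage $j$, and they depend only on the strings of earlier stages. Condition on those strings. For a visited pair, the $C$ variables $\rho_i+V(h_i')$ are independent, lie in $[-W,W]$, and have mean within $\lambda$ of $Q(h,a)$. By Hoeffding's inequality, their average differs from $Q(h,a)$ by more than $2\lambda$ with probability at most $2e^{-C\lambda^2/(2W^2)}$.

The probability that this happens for some visited pair is at most
\[
2D(|\A|C)^De^{-C\lambda^2/(2W^2)}.
\]
Since $\ln C\le2\sqrt C$, a polynomial $C$ makes this at most $0.1$. If it happens for no pair, the largest error at stage $j$ exceeds that at stage $j+1$ by at most $2\lambda$, which gives the claim.
\end{proof}

\subsection{Theorem~\ref{thm:audit}}\label{app:audit}
\begin{proof}
\textbf{Step 1: Polynomials.}
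At the cost of a constant factor in $d$, assume that $F$ is a complete binary tree of NAND gates of depth $d$, with literals or constants at its leaves. A short branch is lengthened by replacing a leaf $x$ with $\mathrm{NAND}(\bar x,\bar x)$. Let $R=d(d+1)/2$, let $m=\lceil\log_2(500R)\rceil$, and let $\mathbb F$ be the field with $2^m$ elements.

Fix an input $y$. For $u\in\{0,1\}^j$, let $Y_j(u)$ be the value of the node with address $u$, and extend $Y_j$ to a multilinear polynomial over $\mathbb F$. Then $Y_0=F(y)$, and on Boolean points
\[
Y_j(u)=1-Y_{j+1}(u,0)\,Y_{j+1}(u,1).
\]
Each leaf is an affine function of $y$, so
\begin{equation}\label{eq:fingerprint}
Y_d(v)=e_0(v)+\sum_{i=1}^ne_i(v)\,y_i ,
\end{equation}
where the $e_i(v)$ do not depend on $y$ and are computable in time $2^{O(d)}\poly(n)$.

Write $v[i\to\zeta]$ for $v$ with coordinate $i$ replaced by $\zeta$. Define two operations on polynomials in $v_1,\dots,v_d$:
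\begin{align*}
(\mathsf N_if)(v)&=1-f(v[i\to0])\,f(v[i\to1]),\\
(\mathsf L_if)(v)&=(1-v_i)f(v[i\to0])+v_if(v[i\to1]).
\end{align*}
The operation $\mathsf L_i$ preserves values on Boolean points, makes the degree in $v_i$ at most one, and raises no other degree. Hence $Y_j=\mathsf L_1\cdots\mathsf L_j\mathsf N_{j+1}Y_{j+1}$. Concatenating these operations gives polynomials $f_R=Y_d,f_{R-1},\dots,f_0=F(y)$, each of degree at most two in every variable, such that
\begin{equation}\label{eq:chain}
f_{s-1}(v)=\phi_s\bigl(v_{i_s},f_s(v[i_s\to0]),f_s(v[i_s\to1])\bigr).
\end{equation}
The indices $i_s$ and the maps $\phi_s$ do not depend on $y$.

\textbf{Step 2: The environment.}
We first describe the environment as a machine with a hidden configuration. It begins by drawing $\xi\in\mathbb F^R$ uniformly. This determines points $v^{(0)}=0$ and $v^{(s)}=v^{(s-1)}[i_s\to\xi_s]$. It sets an accumulator to $e_0(v^{(R)})$ and a claim $\chi_0$ to $1$.

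In each of the first $k$ steps it emits a uniform block of $\lceil n/k\rceil$ bits. The first $n$ emitted bits form $y$. It adds the corresponding terms of \eqref{eq:fingerprint} to the accumulator, which ends up equal to $f_R(v^{(R)})$.

Rounds $s=1,\dots,R$ follow. For $3m$ steps, the machine emits a fixed symbol and reads the actions as the coefficients of a polynomial $g_s$ of degree at most two. For $m$ further steps, it emits the bits of $\xi_s$. It then tests whether
\begin{equation}\label{eq:test}
\phi_s\bigl(v^{(s-1)}_{i_s},g_s(0),g_s(1)\bigr)=\chi_{s-1},
\end{equation}
records any failure in a hidden flag, and replaces the claim by $\chi_s=g_s(\xi_s)$.

Let $P=4mR$. At time $T=k+P$, the reward is $1$ if no test failed and $\chi_R$ equals the accumulator. All other rewards are zero, and the machine then enters an absorbing configuration.

\textbf{Step 3: The value.}
Call $\chi_s$ \emph{true} if $\chi_s=f_s(v^{(s)})$, and put $g_s^*(\zeta)=f_s(v^{(s-1)}[i_s\to\zeta])$. This polynomial is determined by $y,\xi_1,\dots,\xi_{s-1}$, all of which the agent has observed. By \eqref{eq:chain}, it passes \eqref{eq:test} exactly when $\chi_{s-1}$ is true, and sending it makes $\chi_s$ true. Always sending $g_s^*$ therefore earns the reward whenever $F(y)=1$. Thus $V^*\ge\mu(F)$.

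Conversely, fix a policy and an input with $F(y)=0$. The vector $\xi$ is independent of $y$. Since $\chi_0$ is false, earning the reward requires a round in which $\chi_{s-1}$ is false, the test passes, and $\chi_s$ is true. In that round $g_s\ne g_s^*$ but $g_s(\xi_s)=g_s^*(\xi_s)$. Both polynomials are determined by $y,\xi_1,\dots,\xi_{s-1}$, so this has probability at most $2/2^m$. Summing over the rounds gives $V^*\le\mu(F)+2R/2^m\le\mu(F)+0.004$.

\textbf{Step 4: The tables.}
A configuration $q$ holds a clock, $\xi$, the accumulator, the current claim, a buffer of $3m$ bits and the flag. There are $k2^{O(P)}$ configurations. Let $\mathbb K(z,q'\mid q,a)$ be the law of one step of the machine, and let $\mathbb K(q'\mid q,a)$ be its marginal.

Take triples $(q,a,q')$ as POMDP states, with the last entry being the current configuration. Under action $a'$, this state moves to $(q',a',q'')$ with probability $\mathbb K(q''\mid q',a')$. The observation model is
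\[
\PP\bigl(z\mid(q,a,q')\bigr)=\mathbb K(z,q'\mid q,a)/\mathbb K(q'\mid q,a),
\]
chosen arbitrarily if the denominator is zero. An initial configuration $q$ is represented by $(q,0,q)$. This POMDP has the same joint law of configurations and observations as the machine. Its tables can be written in time $|\Z|\poly(n)2^{O(P)}$.
\end{proof}

\subsection{Theorem~\ref{thm:barrier}}\label{app:barrier}
\begin{proof}
Put $\beta=\eta/(20c)$. We first solve Gap-UNSAT for $n$-variable formulas $F$ of depth at most $n^\beta$ in nondeterministic time $O(2^{n-\sqrt n})$. We may assume that $n$ is large and even.

\textbf{Step 1: Widening the gap.}
Identify the inputs with $\mathbb Z_{2^{n/2}}^2$. The Gabber--Galil graph \cite{GG} on this set has constant degree and constant vertex expansion, and its neighbor maps are computed by a constant number of modular additions. By expansion, there is a constant radius such that at least a $0.996$ fraction of the vertices lie within that radius of any given set of density at least $1/4$.

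Let $F'(y)$ be the OR of $F$ over the ball of this radius around $y$. It has $n$ variables and depth $n^\beta+O(\log n)$. If $\mu(F)=0$ then $\mu(F')=0$, and if $\mu(F)\ge1/4$ then $\mu(F')\ge0.996$.

\textbf{Step 2: Running the certifier.}
Build $M=M_{F',k}$ with $k=\lceil n^{1/(5c)}\rceil$. Here $P=O(n^{2\beta}\log n)=o(k)$. Consequently
\[
(T+\log|\X|)^c=O(n^{1/5}),\qquad |M|^c\le|\Z|^c\,2^{O(n^{1/5})},\qquad T^\eta\ge n^{4\beta}\ge P+c+1 .
\]
Since $T=k+P$, the budget \eqref{eq:budget} is at most
\[
|\Z|^{k-1}2^{O(n^{1/5})}\le2^{\,n-n/k+k+O(n^{1/5})}\le2^{\,n-n^{3/4}}.
\]
Guess a string $w$ of at most this length, run the certifier for at most this many steps, and accept if it outputs $U\le0.995$.

If $\mu(F)=0$, then $V^*(M)\le0.004$, so some $w$ gives $U\le L+0.99\le0.994$. If $\mu(F)\ge1/4$, every $w$ gives $U\ge V^*(M)\ge0.996$. The total time, including construction and simulation overhead, is $O(2^{n-\sqrt n})$.

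\textbf{Step 3: The lower bound.}
Suppose that for some $j\ge1$, every language in NQP has circuits of depth $O(\log^jn)$. This applies to the polynomial-time problem of evaluating a given gate of a given circuit on a given input. Put $\beta'=\beta/(2j)$. Then every gate of an $n$-input circuit $\Psi$ of size $2^{n^{\beta'}}$ is computed by a formula of depth $O(n^{\beta/2})$.

Given $\Psi$, guess a formula of depth at most $n^{2\beta/3}$ for each gate. Let $F(y)$ say that either the guessed values violate some gate of $\Psi$ on input $y$, or the guessed output is $1$. This formula has depth at most $n^\beta$. Every guess gives $F\ge\Psi$ pointwise, and a correct guess gives $F=\Psi$.

Applying Steps 1 and 2 to $F$ thus solves Gap-UNSAT for $\Psi$ in nondeterministic time $O(2^{n-n^{\beta'}})$. By Fact~\ref{fact:mw}, some language in NQP has no circuits of size $2^{\log^{j+1}n}$. This contradicts the assumed depth bound. Finally, polynomial-size formulas can be balanced to depth $O(\log n)$ \cite{Spira}, which gives the statement about NEXP.
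\end{proof}

\subsection{Theorem~\ref{thm:nc}}\label{app:nc}
\begin{proof}
The implication (b)$\Rightarrow$(c) is immediate.

\textbf{(c)$\Rightarrow$(a).}
For $\theta\in\{1/40,2/40,\dots,1\}$, let $F_\theta$ say that at least a $\theta$ fraction of $c_1$ independent copies of $F$ accept. For a large constant $c_1$, we have $\mu(F_\theta)\ge0.999$ if $\mu(F)\ge\theta+1/40$, and $\mu(F_\theta)\le0.001$ if $\mu(F)\le\theta-1/40$.

Balance $F_\theta$ to depth $O(\log s)$ in polynomial time \cite{Spira}. Apply Theorem~\ref{thm:audit} with one variable per block, so that $|\Z|=2$ and $\Lambda=\polylog s$. The algorithm of (c) returns $U\ge0.999$ in the first case and $U\le0.995$ in the second. The largest $\theta$ with $U>0.995$, or $0$ if there is none, is within $1/20$ of $\mu(F)$.

\textbf{(a)$\Rightarrow$(b).}
Apply Lemma~\ref{lem:ss} with $W=T+1$ and $\lambda=\epsilon/(8D)$. The generator $G$ draws a state from the posterior at $h$, simulates until the next decision time or the end, and returns the collected reward and the new history. It makes $O(T)$ draws, and $O(\log(|M|/\epsilon))$ bits per draw give the required accuracy. With $C=\poly(|M|/\epsilon)$, the estimate $\hat V$ is within $\epsilon/4$ of $V^*$ with probability at least $0.9$.

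We show that $G$ has circuits of depth $\polylog(|M|/\epsilon)$. Put all table entries over a common denominator, which has at most $|M|$ bits. The unnormalized posterior is a product of at most $T+1$ integer matrices selected by $h$, which we multiply along a balanced tree. A draw needs only prefix sums, products and comparisons. For the simulation, compute in parallel the successor of every state at every time, using the bits reserved for that time. Compose these maps by repeated doubling to obtain the state sequence, and then obtain all observations and rewards in parallel. Each of these operations has polylogarithmic depth.

The computation of $\hat V$ consists of $D$ layers of calls to $G$, followed by $D$ layers of backups. A backup takes sums and maxima of $\poly(|M|/\epsilon)$ numbers, which have a common denominator and $\poly(|M|/\epsilon)$ bits. Hence the predicate $[\hat V\ge\theta]$ has a circuit of depth $\poly(\Lambda)$ in the random bits. It can be constructed and unfolded into a formula in time $2^{\poly(\Lambda)}$.

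Apply (a) to this formula for all $\theta$ in a grid of mesh $\epsilon/4$ on $[-W-1,W+1]$. The estimated probability exceeds $1/2$ if $\theta\le V^*-\epsilon/4$, and is below $1/2$ if $\theta>V^*+\epsilon/4$. The largest $\theta$ with an estimate above $1/2$ is therefore within $\epsilon/2$ of $V^*$. Output $[\theta-\epsilon/2,\theta+\epsilon/2]$.
\end{proof}

\subsection{Theorem~\ref{thm:bpp}}\label{app:bpp}
\begin{proof}
For (a)$\Rightarrow$(b), run the randomized estimator with accuracy $\epsilon/4$. The predicate that its output is at least $\theta$ is a polynomial-size circuit in its random bits, so the grid search of Appendix~\ref{app:nc} applies. For (b)$\Rightarrow$(c), note that averaging rollouts of the greedy policy, with exact beliefs, makes myopic POMDPs sampling-tractable.

For (c)$\Rightarrow$(a), let $\Psi$ be a NAND circuit with wires $1,\dots,s$ in topological order. The first $n<s$ wires are the inputs and wire $s$ is the output. The environment secretly picks a uniform gate $j^*\in\{n+1,\dots,s\}$ and emits uniform bits $y_1,\dots,y_n$. After that it emits a fixed symbol and reads the successive actions as wire values $y_{n+1},\dots,y_s$. It stores only a clock, $j^*$, and the values of the two wires feeding $j^*$.

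When $y_{j^*}$ is declared, the reward is $-1$ if it differs from the NAND of the stored values. The last action earns an additional $\kappa y_s$, where $\kappa=1/(2s)$. There are no other rewards. Step 4 of Appendix~\ref{app:audit} turns this machine into a polynomial-size POMDP.

Given any history, $j^*$ is still uniform. Violating a gate thus costs $1/(s-n)>\kappa$ in immediate expected reward. The greedy policy therefore evaluates the circuit correctly and earns $\kappa\Psi(y_1,\dots,y_n)\ge0$. Any other sequence of declarations earns at most $\kappa-1/(s-n)<0$ in expectation. So the POMDP is myopic and $V^*=\kappa\mu(\Psi)$. Estimating $V^*$ within $\kappa/10$ gives (a).
\end{proof}

\subsection{Theorem~\ref{thm:online}}\label{app:online}
\begin{proof}
Call a seed $w$ \emph{good} if $Q^*(b,a_w(b))\ge V^*(b)-\alpha$ for every belief $b$, and \emph{bad} otherwise.

\textbf{Step 1: Most seeds are good.}
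The number of rounded beliefs is at most
\[
\binom{g+|\X|}{|\X|}\le\bigl(e(4/\alpha+2)\bigr)^{|\X|}\le(17/\alpha)^{|\X|}.
\]
Fix one of them and choose $w$ uniformly. By Hoeffding's inequality, at least half of the $J$ runs fail with probability at most $e^{-0.32J}$. By the choice of $J$, for all but a $1/(2N)$ fraction of the seeds, all medians at all rounded beliefs are accurate within $\alpha/4$.

The function $Q^*(\cdot,a)$ is a supremum of linear functions with coefficients in $[0,1]$, so it is $1$-Lipschitz in the $\ell_1$ norm. Also $\|b-[b]\|_1\le|\X|/g\le\alpha/4$. For the seeds above, every median is thus within $\alpha/2$ of $Q^*(b,a)$, and the seed is good.

\textbf{Step 2: A bad seed is rarely adopted.}
The algorithm assigns to each first-phase history an interval $[\sigma,\sigma+\omega)$. Its length is the probability of that history under $\pi$, and the intervals of the one-step extensions partition it.

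Consider the histories at which the $K$-th surprise occurs. None extends another, so their intervals are disjoint. Each has $\omega\le2^{-K}$. Those that produce the seed $w$ therefore lie inside $[w2^{-K},(w+2)2^{-K})$. Hence $w$ is adopted with probability at most $2\cdot2^{-K}$, and
\begin{equation}\label{eq:bad}
\PP^\pi(\text{a bad seed is ever adopted})\le1/N .
\end{equation}

\textbf{Step 3: A Bellman inequality.}
Induction on $i$ in \eqref{eq:upper} gives
\begin{equation}\label{eq:optimism}
V^*(b)\le\UB_i(b,p)\le1,\qquad 0\le\UB_{i-1}(b,p)-\UB_i(b,p)\le\gamma^{i-1}.
\end{equation}
Let $p_t$ be the value of $p$ when $a_t$ is chosen. Let $S_t$ indicate that a surprise is recorded on receiving $z_t$, so that $\sum_tS_t\le K$ on every path. Define
\[
\Phi_t=\begin{cases}
\UB_T(b_t,p_t)&\text{if no seed has been adopted at }H_t,\\
V^*(b_t)&\text{if a good seed has been adopted},\\
V^\pi(H_t)&\text{if a bad seed has been adopted}.
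\end{cases}
\]
Then $\Phi_t\in[0,1]$, and we claim that
\begin{equation}\label{eq:bellman}
\Phi_t\le(1-\gamma)r(b_t,a_t)+\alpha+\gamma\,\EE^\pi[\Phi_{t+1}+S_{t+1}\mid H_t].
\end{equation}
In the first case $\Phi_t=\UB_T(b_t,p_t,a_t)$. By \eqref{eq:optimism}, replacing $\UB_{T-1}$ by $\UB_T$ on the right of \eqref{eq:upper} loses at most $\gamma^T\le\alpha$. The resulting continuation value equals $\Phi_{t+1}$ if there is no surprise, and equals $1\le\Phi_{t+1}+S_{t+1}$ if there is one. In the second case, \eqref{eq:bellman} follows from the definition of a good seed. That definition covers all beliefs, including those correlated with the seed. In the third case, \eqref{eq:bellman} follows from the Bellman equation of $\pi$.

\textbf{Step 4: Summation.}
Subtract the Bellman equation of $\pi$ from \eqref{eq:bellman} and iterate. Since $\alpha/(1-\gamma)=\epsilon$,
\[
\Phi_t-V^\pi(H_t)\le\epsilon+\sum_{i\ge1}\gamma^i\,\EE^\pi[S_{t+i}\mid H_t].
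\]
Let $I_t$ indicate that a bad seed has been adopted by time $t$. By \eqref{eq:optimism}, $V^*(b_t)\le\Phi_t+I_t$. Therefore
\[
\bigl(V^*(b_t)-V^\pi(H_t)-\epsilon\bigr)_+\le I_t+\sum_{i\ge1}\gamma^i\,\EE^\pi[S_{t+i}\mid H_t].
\]
Take expectations and sum over $t<N$. By \eqref{eq:bad}, the terms $I_t$ contribute at most $1$. Each surprise contributes at most $\gamma/(1-\gamma)$. The total is at most $1+K\gamma/(1-\gamma)\le K/(1-\gamma)$.
\end{proof}

\subsection{Corollaries~\ref{cor:steps} and~\ref{cor:first}}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:steps}]
Each step with loss above $2\epsilon$ contributes more than $\epsilon$ to the sum in \eqref{eq:online}, which gives the first claim.

For any policy $\pi'$, put $v_t=\EE^{\pi'}V^{\pi'}(H_t)$. Then $(1-\gamma)\EE^{\pi'}r(x_t,a_t)=v_t-\gamma v_{t+1}$. Summing shows that the expected $N$-step return is within $1/(1-\gamma)$ of $\sum_{t<N}v_t$. For every policy this sum is at most $N\sup V^*$. For $\pi$ it is at least $N\inf V^*-\epsilon N-K/(1-\gamma)$, by \eqref{eq:online}. Both extrema range over the reachable beliefs, and the second claim follows.
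\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:first}]
Let the running time be $O(|M|^c2^{\log^c(1/\epsilon)})$ for an integer $c\ge1$. Take $\beta=1/(10c)$ and $k=4c$. For a formula $F$ of depth at most $n^\beta$, form $F'$ as in Appendix~\ref{app:barrier}, and let $T'=k+P$ be the horizon of $M_{F',k}$.

Add an initial decision. One action enters $M_{F',k}$, and the other enters a deterministic chain that pays $1/2$ at time $T'+1$. The two action values are $V^*(M_{F',k})$ and $1/2$, each multiplied by $(1-\gamma)\gamma^{T'+1}$. With $\epsilon=(1-\gamma)\gamma^{T'+1}/4$, the chosen action distinguishes $\mu(F)=0$ from $\mu(F)\ge1/4$.

Since $P^c=o(n)$, the running time is $2^{n/4+o(n)}$. Step 3 of Appendix~\ref{app:barrier} now applies without change.
\end{proof}

\end{document}
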